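\documentclass[11pt,titlepage]{article}
\usepackage{amsmath,amssymb}

\title{\huge Sharp Bounds for Multivalued Shattering:\\ Universality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proof}{\medskip\noindent{\scshape Proof:}}{\hfill $\Box$\medskip\par}
\newcommand{\forb}{\mathsf{forb}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}

\begin{document}
\maketitle

\begin{abstract}
Consider the $k$-ary codes of length $n$ that, for every pair of symbols $i<j$, do not $(i,j)$-shatter any $s_{i,j}$ coordinates. For fixed $\vec s$ and $n\to\infty$ the largest such code has $(\lambda(\vec s)+o(1))\binom np$ words, where $p=\sum(s_{i,j}-1)$. F\"uredi and Sali found the exponent $p$ and named sharp bounds as their principal open problem.

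We show that their product construction is asymptotically optimal exactly when the pairs with $s_{i,j}\ge2$ form a triangle-free graph. Our main result is that the general problem is universal. For every finite system of functional dependencies we construct an alphabet and a vector $\vec s(D)$, with each $s_{i,j}-1$ a monomial in $D$, with the following property. Up to constant factors and an explicit power of $D$, the number $\lambda(\vec s(D))$ is the largest number of rows of a $D$-ary table that satisfies the dependencies.

Together with a theorem of Yashfe on entropy functions, this implies that no algorithm can decide whether $\lambda(\vec s(D))=D^{r+o(1)}$, given the alphabet size, the monomials and a rational number $r$.
\end{abstract}

\section{Introduction}
We write $[n]=\{1,\ldots,n\}$ and $(k)=\{0,\ldots,k-1\}$. A code $\C\subseteq(k)^n$ is said to $(i,j)$-\emph{shatter} a set $S\subseteq[n]$ if its projection $\C|_S$ contains $\{i,j\}^S$. For two symbols, the largest size of a code without large shattered sets is known exactly.

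\begin{thm}\label{thm:sauer}[{\rm Sauer \cite{Sa}, Perles and Shelah \cite{Sh}, Vapnik and Chervonenkis \cite{VC}}]\enskip
The largest binary code of length $n$ that $(0,1)$-shatters no set of size $s$ has $\sum_{i<s}\binom ni$ words.
\end{thm}

Several multivalued versions are just as precise. These include the theorem of Karpovsky and Milman \cite{KM} and Steele \cite{St}, the bounds of Haussler and Long \cite{HL} for the graph dimension and the pseudo-dimension, and the recent bound of Hanneke, Meng, Moran and Shaeiri \cite{HMMS} for the DS dimension.

F\"uredi and Sali \cite{FS} imposed a separate condition on each pair of symbols. Let $\vec s=(s_{i,j})$ be a vector of positive integers. Let $\forb(n,\vec s)$ be the largest size of a code $\C\subseteq(k)^n$ that $(i,j)$-shatters no set of size $s_{i,j}$, for every $i<j$. We call $d_e=s_{i,j}-1$ the \emph{weight} of the pair $e=\{i,j\}$, and put $p=\sum_e d_e$.

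\begin{thm}\label{thm:fs}[{\rm F\"uredi and Sali \cite{FS}}]\enskip
For fixed $\vec s$ we have $\forb(n,\vec s)=\Theta(n^p)$.
\end{thm}

The principal problem left in \cite{FS} is to replace this by a sharp bound. It was solved there when the pairs of positive weight form a star. Related multivalued problems are treated in \cite{ELS,DS}. A sharp bound would in particular determine
$$
\lambda(\vec s)=\lim_{n\to\infty}\forb(n,\vec s)\Big/\binom np .
$$
We check in Section~\ref{sec:proofs} that this limit exists.

The lower bound in Theorem~\ref{thm:fs} comes from the product construction of Anstee, Griggs and Sali \cite{AGS}. Each pair $e$ receives its own set of coordinates, which carries an extremal code from Theorem~\ref{thm:sauer}. Asymptotically it is best to give $d_en/p$ coordinates to $e$. This yields
$$
\lambda(\vec s)\ge\pi(\vec s):=\frac{p!}{p^p}\prod_e\frac{d_e^{d_e}}{d_e!}\qquad(0^0=1).
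$$
Our first result tells when equality holds. Let $G$ be the graph on $(k)$ formed by the pairs of positive weight. Let $\nu$ be the largest length of a list of triangles of $G$, with repetitions allowed, that uses each edge $e$ at most $d_e$ times.

\begin{thm}\label{thm:triangle}
If $G$ is triangle-free, then for every $n$ some product construction has $\forb(n,\vec s)$ words. For every $\vec s$,
$$
\lambda(\vec s)\ge(1+{\rm e}^{-3})^{\nu}\,\pi(\vec s).
$$
Thus $\lambda(\vec s)=\pi(\vec s)$ if and only if $G$ is triangle-free.
\end{thm}

One might hope that a better construction gives the answer in general. Our main theorem shows how complicated the answer has to be.

Let $V$ be a finite set of \emph{variables}. A table $R\subseteq[D]^V$ satisfies the \emph{functional dependency} $A\to v$, where $A\subseteq V$ and $v\in V$, if any two rows that agree on $A$ also agree at $v$. For a system $\Sigma$ of dependencies on $V$, let $\rho_\Sigma(D)$ be the largest size of a table $R\subseteq[D]^V$ that satisfies all of them. A \emph{monomial family} is a sequence of vectors $\vec s(D)$ over a fixed alphabet with
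$$
s_{i,j}(D)=1+c_{i,j}D^{a_{i,j}},
$$
where $c_{i,j}$ and $a_{i,j}$ are nonnegative integers.

\begin{thm}\label{thm:main}
From any finite system $\Sigma$ of functional dependencies one can compute an alphabet size $k$, a monomial family $\vec s(D)$ over $(k)$ and a number $\kappa\in\frac12\mathbb Z$ such that
\begin{equation}\label{eq:main}
\lambda(\vec s(D))=\Theta\big(D^{\kappa}\rho_\Sigma(D)\big)\qquad\hbox{for }D\ge2.
\end{equation}
The implied constants depend only on $\Sigma$.
\end{thm}

\begin{cor}\label{cor:undec}
There is no algorithm that, given $k$, a monomial family $\vec s(D)$ over $(k)$ and a rational number $r$, decides whether $\lambda(\vec s(D))=D^{r+o(1)}$ as $D\to\infty$.
\end{cor}

The corollary uses an undecidability theorem of Yashfe \cite{Ya}, stated as Theorem~\ref{thm:ya} below. Theorem~\ref{thm:main} does not depend on it.

For an expression such as $\pi(\vec s)$, Stirling's formula computes the exponent of $D$ along any monomial family, and this exponent is rational. By Corollary~\ref{cor:undec}, no expression with this property can give $\lambda(\vec s)$ for all alphabets. This remains so if we allow an error factor $p^{o(1)}$ for each fixed $k$. In this sense the problem of sharp bounds has no general solution. Undecidability is known elsewhere in extremal combinatorics, notably for inequalities between homomorphism densities \cite{HN}. Here the only data are bounds on the VC-dimensions of the pairs of symbols.

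Section~\ref{sec:fd} derives the corollary, and Section~\ref{sec:alphabet} defines $\vec s(D)$. The upper bounds are proved in Section~\ref{sec:proofs} and the lower bounds in Section~\ref{sec:constr}.

\section{Functional dependencies and entropy}\label{sec:fd}
The function $\rho_\Sigma$ is nondecreasing, and products of tables show that $\rho_\Sigma(DD')\ge\rho_\Sigma(D)\rho_\Sigma(D')$. Hence the limit
$$
\gamma(\Sigma)=\lim_{D\to\infty}\log_D\rho_\Sigma(D)
$$
exists. If $\Sigma$ says that each vertex of a digraph is determined by its in-neighbors, then $\gamma(\Sigma)$ is the asymptotic guessing number of Riis \cite{Ri}. So (\ref{eq:main}) contains the guessing numbers of all digraphs.

Call $\eta\colon2^{[q]}\to\mathbb R$ \emph{almost entropic} if it is a pointwise limit of functions $I\mapsto H(\xi_I)$. Here $\xi_1,\ldots,\xi_q$ are random variables on a finite probability space, $\xi_I=(\xi_i)_{i\in I}$, and entropy is measured in bits. The almost entropic functions form a closed convex cone \cite{ZY}.

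\begin{thm}\label{thm:ya}[{\rm Yashfe \cite{Ya}}]\enskip
There is no algorithm that, given $q$ and $\eta\colon2^{[q]}\to\mathbb Z_{\ge0}$, decides whether $\eta$ is almost entropic.
\end{thm}

Translations of the following kind are familiar in network coding and database theory, see Chan and Grant \cite{CG} and Gogacz and Toru\'nczyk \cite{GT}. We prove the version that we need.

\begin{prop}\label{prop:entropy}
Let $\eta\colon2^{[q]}\to\mathbb Z_{\ge0}$ be monotone, with $\eta(\emptyset)=0$ and $\eta([q])=m$. One can compute a system $\Sigma$ such that $\gamma(\Sigma)=m$ if and only if $\eta$ is almost entropic.
\end{prop}

\begin{proof}
For every $I\subseteq[q]$ take a set $U_I$ of $\eta(I)$ variables and a set $W_I$ of $m-\eta(I)$ variables, all these sets being disjoint. Put $X_I=\bigcup_{i\in I}U_{\{i\}}$. The dependencies say that $U_I$ determines each variable of $X_I$, and that $X_I\cup W_I$ determines every variable. In particular $U_{[q]}$ determines the whole row, so $\gamma(\Sigma)\le m$.

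For a uniformly random row of a table $R\subseteq[D]^V$ satisfying $\Sigma$ we have
$$
\log_2|R|-(m-\eta(I))\log_2D\le H(X_I)\le\eta(I)\log_2D .
$$
If $\gamma(\Sigma)=m$, then $H(X_I)/\log_2D\to\eta(I)$ for the largest tables. Thus $\eta$ is almost entropic.

Conversely, let $\delta>0$ and suppose that $|H(\xi_I)-\eta(I)|\le\delta$ for all $I$. By continuity we may take the distribution of $\xi=\xi_{[q]}$ to be rational. Let $t$ be a large multiple of its denominators. Let $T$ be the set of sequences of length $t$ whose empirical distribution is that of $\xi$. By the standard estimates for types \cite[Chapter 2]{CK}, we have $|T|=2^{tH(\xi)-o(t)}$, the projection of $T$ to $I$ has at most $2^{tH(\xi_I)}$ elements, and each fiber of this projection has at most $2^{t(H(\xi)-H(\xi_I))}$ elements.

Put $D=2^t$ and $J=\lceil2^{2\delta t}\rceil$. Label the elements of the projection to $I$ injectively by $[D]^{U_I}\times[J]$. Label the elements of each of its fibers injectively by $[D]^{W_I}\times[J]$. Every member of $T$ now has $2^{q+1}$ labels. At least $|T|/J^{2^{q+1}}$ members share all the $[J]$-components of their labels. Their remaining components are distinct rows of a table satisfying $\Sigma$. Therefore $\gamma(\Sigma)\ge m-\delta-2^{q+2}\delta$, and we let $\delta\to0$.
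\end{proof}

Corollary~\ref{cor:undec} now follows from Theorem~\ref{thm:main}. A function $\eta$ that is not monotone, or has $\eta(\emptyset)\ne0$, is not almost entropic. For any other $\eta$, apply Theorem~\ref{thm:main} to the system of Proposition~\ref{prop:entropy}. Then $\lambda(\vec s(D))=D^{\kappa+m+o(1)}$ if and only if $\eta$ is almost entropic.

\paragraph{A normal form.}\enskip
The following steps do not change $\rho_\Sigma$. Discard the dependencies $A\to v$ with $v\in A$. As long as there is a dependency $\emptyset\to v$, delete the constant variable $v$ from $V$ and from all left sides, and discard the dependencies with right side $v$. If no variable remains, then $\rho_\Sigma=1$, and Theorem~\ref{thm:main} holds with $k=2$, $s_{0,1}=1$ and $\kappa=0$.

Next replace each variable by two or more copies, arranged in a cycle in which each copy determines the next. With enough copies, the original dependencies can be given distinct right sides. Each variable is then the right side of one or two dependencies. After repeating some of these, we may assume that $\Sigma$ consists of exactly six dependencies
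$$
A_{v,1}\to v,\ \ldots,\ A_{v,6}\to v,\qquad\emptyset\ne A_{v,t}\subseteq V\setminus\{v\},
$$
for every $v\in V$.

\section{The alphabet}\label{sec:alphabet}
The graph $G$ will have \emph{light}, \emph{medium} and \emph{large} edges. Medium and large edges are both called \emph{heavy}. A \emph{gadget} is a clique on five symbols $a,b,w,y,z$ in which $ab$ is large, $wy$ and $wz$ are medium, and the other seven edges are light. We call $yz$ its \emph{speaker}. The six edges between $\{a,b\}$ and $\{w,y,z\}$ are its \emph{listeners}.

The idea is as follows. The coordinates assigned to a gadget are divided into $D$ blocks. A codeword uses $w,y,z$ in one block and $a,b$ in all the others. A coordinate showing $y$ or $z$ therefore reveals a number in $[D]$. Each listener must be able to deduce this number from the gadgets in which it is the speaker, since otherwise it shatters one coordinate too many. This produces functional dependencies. Every listener has to speak somewhere, and the next lemma achieves this with finitely many symbols.

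\begin{lem}\label{lem:wire}
There is a finite graph with light, medium and large edges, and with two distinguished light edges called the input and the output, that has the following properties.
\begin{enumerate}
\item[{\rm(a)}] Every triangle with at least two heavy edges has two medium edges and one light edge.
\item[{\rm(b)}] No clique contains two large edges.
\item[{\rm(c)}] The input and the output are disjoint, and no edge joins them.
\item[{\rm(d)}] Every light edge is the speaker of a gadget. Choose any one such gadget for each light edge $f$, and draw arcs from $f$ to its six listeners. The resulting digraph on the light edges is strongly connected.
\end{enumerate}
\end{lem}

\begin{proof}
In $\mathbb Z_7^2$ let
$$
T=\{\pm(1,0),\pm(0,1),\pm(1,1)\},\qquad T'=\{\pm(1,2),\pm(2,1),\pm(1,-1)\}.
$$
The differences in $T$ define a triangulated torus. Each of its edges lies in two triangles, whose third vertices differ by an element of $T'$. Two points that differ by an element of $T'$ have exactly two common neighbors, and these are adjacent.

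Take the vertex set $2^{[8]}\times\mathbb Z_7^2$. Join $(X,\zeta)$ and $(X',\zeta')$ by
\begin{itemize}
\item a light edge if $|X\triangle X'|=4$ and $\zeta-\zeta'\in T$,
\item a medium edge if $|X\triangle X'|=6$ and $\zeta-\zeta'\in T\cup\{0\}$,
\item a large edge if $|X\triangle X'|=8$ and $\zeta-\zeta'\in T'$.
\end{itemize}
The three distances among three subsets of $[8]$ sum to at most $16$, which gives (a). By (a), two large edges in a clique would be disjoint and joined by four light edges. On the torus, the ends of the second would then be common neighbors of the ends of the first. They would be equal or adjacent, which is impossible for a large edge. This gives (b).

Let $yz$ be a light edge. After an isometry of the cube $2^{[8]}$, the sets of $y$ and $z$ are $\{1,2,3,4\}$ and $\{1,2,5,6\}$. Give $a,b,w$ the sets $\emptyset$, $[8]$ and $\{3,5,7,8\}$. On the torus, place $a$ and $b$ at the two common neighbors of $y$ and $z$, and place $w$ at the same point as $y$. This is a gadget with speaker $yz$.

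Call a set of light edges \emph{closed} if each of its members is the speaker of a gadget whose listeners all belong to the set. We have shown that the set of all light edges is closed. Choose a minimal nonempty closed set and delete all other light edges. Properties (a) and (b) persist. In the digraph of (d), the edges reachable from a given edge form a closed set, so (d) follows from minimality.

Finally, project the remaining light edges to the torus. If a torus edge is in the image, then the listeners $ay,az,by,bz$ show that all edges of the two triangles containing it are in the image. Hence every torus edge is in the image. Choose the input over $\{(0,0),(0,1)\}$ and the output over $\{(3,0),(3,1)\}$. No element of $T\cup T'\cup\{0\}$ has first coordinate $\pm3$, so (c) holds.
\end{proof}

A copy of this graph is a \emph{wire}. We assemble $G$ from the normal form of $\Sigma$. Take vertex-disjoint gadgets, one for each $v\in V$, and call them \emph{hubs}. Denote the speaker of hub $v$ by $f_v$ and its listeners by $f_{v,1},\ldots,f_{v,6}$. For every $v$, every $t\in[6]$ and every $u\in A_{v,t}$ add a new wire. Identify its input with $f_u$ and its output with $f_{v,t}$. We say that this wire \emph{starts at} $u$. Its light edges other than the input and output are \emph{internal}.

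Hubs and wires are the \emph{pieces} of $G$. By (c) no edge joins two hubs, and the two ends of a wire lie in different hubs. Consequently every clique of $G$ lies in a piece. Thus (a) and (b) hold in $G$.

The alphabet is the vertex set of $G$, and nonadjacent pairs have weight $0$. The edge $f_{v,t}$ has weight $|A_{v,t}|$, and every other light edge has weight $1$. Let $N$ be the sum of the light weights. In each piece, the medium edges have weight $M$ and the large edges have weight $MD$, where
$$
M=D^{N^2}\ \hbox{ in a wire},\qquad M=D^{N^2+N}\ \hbox{ in a hub}.
$$
This defines the monomial family $\vec s(D)$. Let $P=p-N$ be the sum of the heavy weights, so that $P=\Theta(D^{N^2+N+1})$. Put
$$
\sigma=N^3+N|V|,\qquad B=P^{-p}\prod_{h\ {\rm heavy}}\frac{d_h^{d_h}}{d_h!}.
$$
We shall prove that
\begin{equation}\label{eq:goal}
\lim_{n\to\infty}\frac{\forb(n,\vec s(D))}{n^p}=\Theta\big(B\,D^\sigma\rho_\Sigma(D)\big).
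\end{equation}
By Stirling's formula, $p!\,B=\Theta\big(P^{1/2}\prod_hd_h^{-1/2}\big)$. Hence (\ref{eq:goal}) gives (\ref{eq:main}) with
$$
\kappa=\sigma+\frac12\Big(N^2+N+1-\sum_{h\ {\rm heavy}}\log_Dd_h\Big).
$$

\section{Proofs of the upper bounds}\label{sec:proofs}
Throughout this section $\C\subseteq(k)^n$ is a nonempty code satisfying the restrictions given by $\vec s$. For a coordinate $x$, let $K(x)$ be the set of symbols that occur at $x$. It is a clique of $G$. The first three paragraphs apply to every $\vec s$.

\paragraph{The limit exists.}\enskip
Join two codewords by an $e$-edge if they differ in exactly one coordinate and show the two symbols of $e$ there. A component of the $e$-edges is a copy of a binary code of VC-dimension at most $d_e$. By the one-inclusion lemma of Haussler, Littlestone and Warmuth \cite{HLW}, it has at most $d_e$ times as many edges as vertices. So there are at most $p|\C|$ edges in all, and some coordinate can be deleted at the loss of at most $p|\C|/n$ words. Therefore $\forb(n-1,\vec s)\ge(1-p/n)\,\forb(n,\vec s)$. It follows that $\forb(n,\vec s)/\binom np$ is nonincreasing for $n\ge p$.

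\paragraph{Triangle-free graphs.}\enskip
The argument given for stars in \cite{FS} applies here. Each $K(x)$ lies in a pair $e$, and we assign $x$ to one such pair. If $n_e$ coordinates are assigned to $e$, then Theorem~\ref{thm:sauer} gives $|\C|\le\prod_e\sum_{i\le d_e}\binom{n_e}i$. This is the size of a product construction, which proves the first statement of Theorem~\ref{thm:triangle}.

\paragraph{Frames.}\enskip
A \emph{frame} is a set $S\subseteq[n]$ together with a pair of symbols $\tau(x)$ for each $x\in S$, such that $\C|_S\supseteq\prod_{x\in S}\tau(x)$. We call $\tau(x)$ the \emph{type} of $x$. The induction of \cite{HL,FS} shows that $|\C|$ is at most the number of frames. Indeed, let $\C_e$ consist of the words of length $n-1$ that extend to a codeword by both symbols of $e$. Then $|\C|\le\big|\C|_{[n-1]}\big|+\sum_e|\C_e|$. The frames of $\C|_{[n-1]}$ are frames of $\C$, and a frame of $\C_e$ becomes one when $n$ is added with type $e$.

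A frame has at most $d_e$ coordinates of type $e$. It is \emph{full} if equality holds for every $e$. For fixed $\vec s$ there are only $O(n^{p-1})$ other frames, so it suffices to count the full ones.

\medskip
From now on $\vec s=\vec s(D)$ and $n\ge P$. All implied constants depend only on $\Sigma$.

\paragraph{The light coordinates divide up the others.}\enskip
Let $f$ be a light edge, let $S$ be a set of $d_f$ coordinates, and let $x\notin S$. Some word in $f^{S\cup\{x\}}$ is missing from $\C|_{S\cup\{x\}}$. Fix one, and let $\beta_f(S,x)\in f$ be its symbol at $x$. Then
\begin{equation}\label{eq:ban}
\beta_f(S,x)\notin\tau(x)\quad\hbox{in every frame that contains $S\cup\{x\}$ and has type $f$ on $S$.}
\end{equation}
For $x\in S$ choose $\beta_f(S,x)\in f$ arbitrarily.

Distribute the \emph{slots} $1,\ldots,N$ among the light edges, so that $f$ owns $d_f$ of them. Let $f(i)$ be the owner of slot $i$. Call $\x=(x_1,\ldots,x_N)$ \emph{admissible} if the $x_i$ are distinct coordinates of some full frame and $\tau(x_i)=f(i)$ for all $i$. Write $S_f=\{x_i\colon f(i)=f\}$. We say that $f$ \emph{bans} the symbol $\beta_f(S_f,x)$ at $x$.

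The symbols of $K(x)$ that are not banned at $x$ by any light edge are pairwise joined by heavy edges. By (a) there are at most two of them. For a heavy edge $h$, let $Q_h(\x)$ be the set of coordinates at which these symbols are exactly those of $h$. The sets $Q_h(\x)$ are disjoint. The coordinates that lie in none of them are \emph{wasted}. By (\ref{eq:ban}), in a full frame extending $\x$ every coordinate of type $h$ lies in $Q_h(\x)$.

Define the \emph{mass} of a set $Y\subseteq[n]^t$ to be $|Y|(P/n)^t$. Let $\mu_h$ be the mass of $Q_h(\x)$, and let $\omega=P-\sum_h\mu_h$ be the wasted mass. The number of full frames extending $\x$ is at most
$$
\prod_h\frac{(\mu_hn/P)^{d_h}}{d_h!}=B\,n^p\,(P/n)^N\,\varphi(\x),
$$
where, with $\psi(t)=t-1-\ln t\ge0$,
$$
\varphi(\x)=\prod_h\Big(\frac{\mu_h}{d_h}\Big)^{d_h}=\exp\Big(-\omega-\sum_hd_h\,\psi(\mu_h/d_h)\Big)\le1 .
$$
Call an admissible $\x$ \emph{good} if
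\begin{equation}\label{eq:good}
\omega\le D\qquad\hbox{and}\qquad\mu_h\le2d_h\ \hbox{ for every heavy }h.
\end{equation}
Otherwise $\varphi(\x)\le{\rm e}^{-D/4}$, because $d_h\ge D$ and $\psi(t)>1/4$ for $t\ge2$. All tuples together have mass $P^N$, and $P^N{\rm e}^{-D/4}=O(1)$. So the upper bound in (\ref{eq:goal}) follows from the next lemma.

\begin{lem}\label{lem:good}
The set of good tuples has mass $O(D^\sigma\rho_\Sigma(D))$.
\end{lem}

\begin{proof}
For a good tuple put $K_i=K(x_i)$. Let $L_i$ be the set of symbols of $K_i$ that are not banned at $x_i$ by any light edge other than $f(i)$. There are $O(1)$ possibilities for the sequence $(K_i,L_i)_{i\le N}$. Fix one that occurs, and let $\A$ be the set of good tuples that have it. It suffices to bound the mass of $\A$.

By (\ref{eq:ban}) we have $f(i)\subseteq L_i$. All other pairs in $L_i$ are heavy. By (a), either $L_i=f(i)$, or $L_i$ is a triangle formed by $f(i)$ and two medium edges.

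\medskip\noindent\emph{Step 1: we may assume that every $L_i$ is a triangle.}
Suppose that $L_i=f(i)$. Fix the entries other than $x_i$ of a tuple in $\A$. They determine the set of coordinates $x$ at which the other light edges leave exactly the symbols $f(i)$ of $K(x)$ unbanned. This set contains $x_i$, and all its members are wasted, so it has mass at most $D$. Hence the mass of $\A$ is at most
$$
DP^{N-1}=O\big(D^{1+(N-1)(N^2+N+1)}\big)=O(D^{N^3})=O(D^\sigma).
$$

\noindent\emph{Step 2: we may assume that every $f_v$ speaks in its hub.}
Now $K_i$ contains a heavy edge, so it lies in a unique piece. Let $M_i$ be the medium weight of that piece, and put $\Omega_i=\{x\colon K(x)=K_i\}$. Given a tuple in $\A$, each member of $\Omega_i$ is wasted or lies in some $Q_h$ with $h\subseteq K_i$. By (\ref{eq:good}), the mass of $\Omega_i$ is $O(M_iD)$. It is $O(M_i)$ if $K_i$ contains no large edge.

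A hub has only one triangle with two medium edges. Thus $K_i$ can lie in hub $v$ only if $i$ is the unique slot of $f_v$. Suppose that for some $v$ the clique of that slot lies in a wire instead. Since $\A\subseteq\prod_i\Omega_i$, the mass of $\A$ is then
$$
O\big(D^{N(N^2+1)+(|V|-1)N}\big)=O(D^\sigma).
$$
So we may assume that this happens for no $v$. Then $\prod_iM_i=D^\sigma$.

\medskip\noindent\emph{Step 3: each listener locates the speaker.}
We assign to each slot $i$ a gadget $g_i$ with speaker $f(i)$, in the piece containing $K_i$, with the following property. For each listener $f$ of $g_i$ and each $\x\in\A$, the coordinate $x_i$ lies in a set $Y_{i,f}(S_f)\subseteq\Omega_i$ that depends only on $S_f$ and has mass $O(M_i)$.

If $K_i$ has no large edge, choose any gadget of the piece with speaker $f(i)$, and take $Y_{i,f}(S_f)=\Omega_i$. Otherwise $K_i$ has exactly one large edge $ab$, by (b). By (a), this edge is disjoint from $L_i$ and is joined to $L_i$ by light edges. Let $g_i$ be the gadget $\{a,b\}\cup L_i$, and put
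$$
Y_{i,f}(S_f)=\{x\in\Omega_i\colon\beta_f(S_f,x)\in\{a,b\}\}.
$$
The listener $f$ bans no symbol of $L_i$ at $x_i$, so $x_i$ belongs to this set. The set is disjoint from $Q_{ab}(\x)$, so by (\ref{eq:good}) its mass is $O(M_i)$.

\medskip\noindent\emph{Step 4: we extract a table.}
We use random binning in the manner of Slepian and Wolf \cite{SW}. Choose a constant $c$ such that $|\Omega_i|\le cM_iDn/P$ and $|Y_{i,f}(S_f)|\le cM_in/P$ for all tuples in $\A$. Partition each $\Omega_i$ uniformly at random into
$$
q_i=\lceil12NcM_in/P\rceil
$$
classes whose sizes differ by at most one. Every class has at most $D$ members. Two given coordinates share a class with probability at most $1/q_i$.

Call $\x\in\A$ \emph{isolated} if, for each slot $i$ and each listener $f$ of $g_i$, the class of $x_i$ meets $Y_{i,f}(S_f)$ only in $x_i$. Each of these $6N$ conditions fails with probability at most $1/(12N)$. So we can fix partitions for which at least half of $\A$ is isolated. Among the isolated tuples choose a set $\A'$ on which the class of each $x_i$ is constant, with
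\begin{equation}\label{eq:bins}
|\A|\le2|\A'|\prod_iq_i .
\end{equation}
On $\A'$ each slot takes at most $D$ values. Moreover, for every listener $f$ of $g_i$, the slots of $f$ determine slot $i$.

\medskip\noindent\emph{Step 5: the table satisfies $\Sigma$.}
All dependencies in this step refer to $\A'$. Let $i$ be a slot of $f_{v,t}$. Then $g_i$ lies in a wire with output $f_{v,t}$ that starts at some $u\in A_{v,t}$. Each internal edge of this wire owns one slot, whose gadget lies in the same wire. Apply (d) to these gadgets, together with $g_i$ for the output and any gadget of the wire for the input. We get a directed path from the output to the input whose intermediate edges are internal. Going backwards along it, we see that the slot of $f_u$ determines slot $i$.

Thus the slots of the edges $f_u$, $u\in A_{v,t}$, determine all slots of $f_{v,t}$. These in turn determine the slot of $f_v$, whose gadget is hub $v$. So the projection of $\A'$ to the slots of the edges $f_v$, $v\in V$, satisfies $\Sigma$.

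This projection is injective. We have already seen that it determines the slots of all inputs and outputs. By (d), each internal edge of a wire has a directed path to the input. We stop the path when it first reaches the input or the output, and conclude that the slot of the internal edge is determined as well.

Therefore $|\A'|\le\rho_\Sigma(D)$. By (\ref{eq:bins}), the mass of $\A$ is $O\big(\rho_\Sigma(D)\prod_iM_i\big)=O(D^\sigma\rho_\Sigma(D))$.
\end{proof}

\section{Constructions}\label{sec:constr}
In both constructions $n=p\ell$ with $\ell\to\infty$, and the coordinates are divided into $p$ \emph{cells} of size $\ell$. A cell is given a pair of symbols as its \emph{type}, and one symbol of this pair as its \emph{background}. Its coordinates show the background, except for a few \emph{flipped} ones, which show the other symbol of the type. Put $\theta(d)=d^d/d!$. Then
\begin{equation}\label{eq:theta}
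\binom{d\ell}d=(\theta(d)+o(1))\,\ell^d\qquad\hbox{and}\qquad\theta(d-i)\ge{\rm e}^{-i}\theta(d)\quad(0\le i\le d).
\end{equation}
The inequality holds because $\theta(d+1)/\theta(d)\le{\rm e}$.

\paragraph{The lower bound in Theorem~\ref{thm:triangle}.}\enskip
Start with $d_e$ cells of type $e$. Each of the $\nu$ triangles in an optimal list receives three cells of its own, one for each of its edges. For a triangle $abc$ these cells get the backgrounds $a,b,c$. In the \emph{normal} state of the triangle, their flips are $a\mapsto b$, $b\mapsto c$, $c\mapsto a$. In the \emph{reversed} state they are $a\mapsto c$, $b\mapsto a$, $c\mapsto b$. In either state the triangle has one cell of each of its three types. All other cells have fixed types and arbitrary fixed backgrounds.

To form a codeword, choose a set $I$ of triangles to reverse. For each $e$ flip exactly $d_e$ coordinates in the cells that now have type $e$. We require exactly one flip in every cell of a reversed triangle. The word determines all these choices. If $i_e$ reversed triangles contain $e$, then there are $\ell^{i_e}\binom{(d_e-i_e)\ell}{d_e-i_e}$ choices for the flips of type $e$. By (\ref{eq:theta}), the number of words is at least
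$$
(1+o(1))\,\ell^p\prod_e\theta(d_e)\sum_I{\rm e}^{-3|I|}=(1+o(1))(1+{\rm e}^{-3})^\nu\,\pi(\vec s)\binom np .
$$

Suppose that $S$ is $(a,b)$-shattered. Call $x\in S$ \emph{foreign} if its background $c$ is neither $a$ nor $b$. Such an $x$ belongs to a triangle $abc$. No other member $x'$ of $S$ belongs to this triangle. Indeed, a non-background symbol at $x'$ determines the state, and then only one of $a,b$ can occur at $x$.

Prescribe at each foreign coordinate the symbol to which it flips in the reversed state. At each other coordinate of $S$ prescribe the symbol of $\{a,b\}$ that is not its background. A word with this pattern has a flip of type $ab$ at each coordinate of the second kind. It has one more in the triangle of each foreign coordinate. Hence $|S|\le d_{ab}$.\hfill$\Box$

\paragraph{The lower bound in Theorem~\ref{thm:main}.}\enskip
Let $R\subseteq[D]^V$ be a table of size $\rho_\Sigma(D)$ satisfying $\Sigma$. We select all the hubs. In each wire we also select, for each light edge other than the input, one gadget with that edge as its speaker. Each light edge $f$ is then the speaker of exactly $d_f$ selected gadgets, so $N$ gadgets are selected. Only these are used below. The \emph{variable} of hub $v$ is $v$. The variable of a gadget in a wire starting at $u$ is $u$.

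Consider a gadget $g$ with symbols $a,b,w,y,z$ and medium weight $M$, and put $m_g=\lfloor M/(4N)\rfloor$. Note that $\prod_gm_g=\Theta(D^\sigma)$. The gadget receives $D$ \emph{blocks}, numbered by $[D]$. Each block consists of cells $E_1,\ldots,E_{m_g},F_1,\ldots,F_{m_g}$.

A \emph{state} consists of a row $(r_v)\in R$ and an index $j_g\in[m_g]$ for each gadget. If $g$ has variable $v$, then its block number $r_v$ is \emph{active}. The types and backgrounds in $g$ are as follows.
$$
\begin{array}{l|c|c}
\hbox{cells}&\hbox{type}&\hbox{background}\\\hline
\hbox{all cells of inactive blocks}&ab&a\\
E_j\hbox{ of the active block},\ j\ne j_g&wy&w\\
F_j\hbox{ of the active block},\ j\ne j_g&wy&y\\
E_{j_g}\hbox{ of the active block}&wz&w\\
F_{j_g}\hbox{ of the active block}&yz&y
\end{array}
$$
The last two cells are \emph{special}. All other cells are \emph{ordinary}.

For a heavy edge $h$, let $t_h$ be $d_h$ minus the number of gadgets in which $h$ plays the role of $wz$. Then $t_h\ge d_h-N\ge d_h/2$. The number of ordinary cells of type $h$ in the gadgets does not depend on the state, and is at most $d_h/2$. Add private ordinary cells of type $h$, with a fixed background, to raise this number to $t_h$. The total number of cells is $\sum_ht_h+2N=p$.

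To form a codeword, choose a state and flip one coordinate in each special cell. Then, for each heavy $h$, flip $t_h$ coordinates among the ordinary cells of type $h$. The state can be read from the positions of the symbol $z$ in each gadget, so different choices give different words. By (\ref{eq:theta}), for large $\ell$ their number is
$$
|R|\,\prod_gm_g\cdot\ell^{2N}\prod_h\binom{t_h\ell}{t_h}=\Omega\big(\rho_\Sigma(D)\,D^\sigma B\,n^p\big).
$$
It remains to check the restrictions. A pair of weight $0$ never occurs at a single coordinate. For the other pairs we first note the following fact.

\medskip\noindent$(*)$\enskip\emph{Two coordinates of one gadget are neither $(w,z)$-shattered nor $(y,z)$-shattered.}

\medskip\noindent
Indeed, if both coordinates can show $z$ at once, then they lie in cells $E_j$ and $F_j$ of the same block, with the same $j$. Taking them in this order, the patterns $(z,w)$ and $(y,z)$ are both missing.

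\medskip\noindent\emph{Heavy edges.}
Consider the private cells of $h$ together with the gadgets in which $h$ is $ab$ or $wy$. At each of their coordinates, one of the two symbols of $h$ appears only through a flip in an ordinary cell of type $h$. A word has $t_h$ such flips. So a set shattered by $h$ has at most $t_h$ of these coordinates. By $(*)$ it has at most one coordinate in each gadget in which $h$ is $wz$. Its size is therefore at most $d_h$.

\medskip\noindent\emph{Light edges.}
Let $S$ be shattered by a light edge $f$. Every coordinate of $S$ belongs to a gadget in which $f$ is the speaker or a listener. At a coordinate of a gadget, call the symbols $w,y,z$ \emph{on} and the symbols $a,b$ \emph{off}. The coordinate shows an on symbol exactly when its block is active. The speaker has two on symbols, and a listener has one symbol of each kind.

Take a collection of gadgets with the same variable, at most one of which has speaker $f$. We claim that $S$ has at most one coordinate in this collection. Suppose that it has two. If their block numbers differ, they cannot both be on. If their block numbers agree, then they are on together or off together. So $f$ is not a listener in either of their gadgets. Then both lie in the gadget with speaker $f$, contrary to $(*)$.

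If $f$ is internal or $f=f_v$, all gadgets containing $f$ form one such collection. Hence $|S|\le1=d_f$. If $f=f_{v,t}$, they form $|A_{v,t}|+1$ collections: hub $v$, and one collection for each wire with output $f$. Suppose that $S$ meets all of them, and prescribe on symbols at its coordinates in the wires. This fixes $r_u$ for all $u\in A_{v,t}$, and hence it fixes $r_v$. So it determines whether the coordinate in the hub is on or off, and one pattern is missing. Therefore $|S|\le|A_{v,t}|=d_f$.

This proves (\ref{eq:goal}), and with it Theorem~\ref{thm:main}.\hfill$\Box$

\section{Open problems}
The alphabets in Theorem~\ref{thm:main} are large, and they grow with $\Sigma$. We do not know whether Corollary~\ref{cor:undec} remains true for some fixed $k$. Our gadget is a clique on five symbols, and one may also ask what happens when $G$ has no such clique.

The reduction uses weights of very different sizes. It says nothing about the case in which all $s_{i,j}$ are equal, which corresponds to the bi-dimension of \cite{FS}. For fixed $k\ge3$, Theorem~\ref{thm:triangle} shows that the product construction then loses a factor exponential in $p$. What is the true exponential rate of $\lambda(\vec s)$?

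Individual values of $\lambda$ may well be within reach. The first case that we cannot settle is $k=3$ and $\vec s=(2,2,2)$. There $\pi(\vec s)=2/9$. The first construction of Section~\ref{sec:constr} has $2(n/3)^3$ words, so $\lambda(\vec s)\ge4/9$.

\end{document}
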